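# A Short Proof of the Bicriteria Guarantee for Robust Fair Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Fair Influence Maximization (RFIM) asks for $k$ seeds that spread influence fairly under each of $l$ community partitions. The main theorem of Gao and Ito states that $\lceil k\ln(6l/\varepsilon)\rceil$ seeds with robust value at least $(1-1/e)OPT-\varepsilon$ can be computed with probability at least $1-\delta$. Their algorithm searches for a saturation threshold and calls a two-phase adaptive sampler at every threshold it tries. We prove the same guarantee with the same seed budget through a different, simpler algorithm. The proof covers the Independent Cascade model with both linear and welfare-based fairness. Its key step is a greedy rule that saturates all objectives at the optimal threshold without knowing that threshold. The whole analysis is one induction and one application of the Chernoff bound, and it includes the error of estimating the per-partition optima. The running time is polynomial for linear fairness, and for welfare-based fairness when the exponents are bounded below by a positive constant.

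**CCS Concepts:** Theory of computation → Approximation algorithms analysis; Information systems → Social networks.

**Additional Key Words and Phrases:** Fair Influence Maximization, Robust Submodular Optimization, Greedy Algorithm

## 1 Introduction

A campaign on a social network can contact only a few people directly and must rely on them to reach the rest. Influence Maximization (IM) is the problem of choosing these seeds [9]. Fair Influence Maximization (FIM) also takes into account how the resulting influence is shared among communities [12]. Since a population can be divided into communities in many ways, Gao and Ito [4] introduced **Robust Fair Influence Maximization (RFIM)**. There, a seed set is scored by its worst performance over $l$ partitions, each measured against the best $k$ seeds for that partition.

A minimum of submodular functions need not be submodular, and the ordinary greedy algorithm can fail on it.

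*Example 1.1.* Take $k=2$ and two additive objectives. Node $x$ contributes $(1,0)$, node $y$ contributes $(0,1)$, and many other nodes each contribute $(\xi,\xi)$ for a tiny $\xi>0$. Greedy selection on the minimum keeps taking the small nodes, although $\{x,y\}$ has value $1$.

The standard remedy is to cap each objective at a threshold $c$ and maximize the sum [10]. The right threshold is the unknown optimum, so one searches for it. The proof must then show that the search accepts and rejects correctly and that it terminates. When the objectives are sampled, as in [4], these decisions also need statistical certificates.

We avoid the search by fixing the shortfall allowed in each round and letting the threshold vary. Each candidate node is scored by the highest threshold at which its shortfall stays within the allowance. This score has a closed form. In every round some node scores at least the optimum, so the best-scoring node does too.

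*Remark 1 (Scope).* Theorem 4.1 of [4] is phrased in terms of its algorithm, S-HIST. We prove its guarantee on the same instances, with the same seed budget, approximation factor, additive error and failure probability. Replacing the algorithm is part of the simplification, and we make no claim about the pseudocode of S-HIST or about speed in practice.

This paper makes three contributions:

1. A deterministic greedy rule that attains the saturation guarantee in one run, with no search for a threshold (Lemma 4.2).
2. A single sampling bound for both fairness formulations, which needs no unbiased welfare estimator and no stopping rule (Lemma 4.3).
3. A complete proof of the RFIM guarantee from these two lemmas (Theorem 4.1). The only result used without proof is the Chernoff bound.

**Organization:** Section 2 compares the argument with earlier ones, and Section 3 defines the problem. Section 4 contains the algorithm and the entire proof. Section 5 concludes.

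## 2 Related Work

### 2.1 Influence Maximization

Kempe et al. [9] formulated IM and applied the greedy analysis of Nemhauser et al. [11]. Borgs et al. [2] introduced sampling by reverse reachable (RR) sets. Tang et al. [15] analyzed such samples by a Chernoff bound and a union bound over seed sets, and our Lemma 4.3 follows that pattern. The HIST algorithm [6], on which [4] builds, adds sentinel seeds and early stopping. We need neither.

### 2.2 Fair Influence Maximization

The welfare-based objective is due to Rahmattalabi et al. [12]. The linear objective and the generalized RR sets used in [4] come from Guo et al. [5]. Rui et al. [13] estimate welfare through a Taylor expansion, because a fractional power of a sample mean is biased. We use that biased estimate directly, since our proof needs only that it is submodular and close to the true value.

### 2.3 Robust Influence Maximization

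Krause et al. [10] introduced saturation with binary search. He and Kempe [7] adapted it to ratios of influence functions, using greedy values as denominators. Their proof combines two cited greedy theorems with a search invariant and a termination argument, and it treats function values as exact. The shortest earlier proof we know is that of Anari et al. [1]. It assumes exact values, cites a greedy theorem, and needs a separate search for an estimate of the optimum. The multiplicative-weights method of Chen et al. [3] needs a budget polynomial in $1/\varepsilon$.

Gao and Ito [4] add a sampling analysis to the search of [7]. It involves two selection phases, upper and lower confidence bounds, two caps on the sample size and a final re-estimation. This description is based on their main text, as their appendix was not available to us.

The closest idea to our rule is due to Spaeh and Miyauchi [14]. In each round they replace the unknown optimum by a variable that is maximized. They solve a linear program, draw a node from its solution and apply a martingale inequality. This gives a $(1-1/e-\varepsilon)$-approximation without extra seeds when $k$ is sufficiently large relative to $l$ and $1/\varepsilon$.

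We borrow the capped sum from [10], the greedy denominators from [7], and the averaging step from [11, 16]. The part that is new, to our knowledge, is the score (5) with a geometrically shrinking allowance. It removes the search without linear programming or randomized selection.

## 3 Problem Definition

### 3.1 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges, and let $1\le k\le n$. In the Independent Cascade model, each edge $e$ is live independently with probability $p_e$. A seed set $S$ activates the nodes it reaches along live edges, including its own nodes.

For a nonempty community $C\subseteq V$, let $u_C(S)$ be the expected fraction of $C$ that $S$ activates. An *RR set for $C$* is obtained by drawing the live edges and a uniform root in $C$, and collecting all nodes that reach the root. The root is activated exactly when $S$ meets this set, so

$$u_C(S)=\Pr[\,S\text{ meets an RR set for }C\,].$$

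A set function $h$ is *monotone* and *submodular* if the gain $h(S\cup\{v\})-h(S)$ is nonnegative and does not increase as $S$ grows. We write $x_+=\max\{x,0\}$.

We use the following form of the Chernoff bound [8, Theorem 2.1]. If $\hat u$ is the average of $\theta$ independent Bernoulli variables with mean $u$, then for every $s>0$,

$$\Pr[\,|\hat u-u|\ge s\,]\le 2\exp\left(-\frac{\theta s^2}{2u+s}\right).\tag{1}$$

### 3.2 Robust Fair Influence Maximization

We are given partitions $P_1,\dots,P_l$ with $J=\sum_q|P_q|$ communities in total. Communities from different partitions are treated as distinct, and each has a parameter $\alpha_C\in(0,1)$. The fair influence under $P_q$ is

$$\sigma_q(S)=\sum_{C\in P_q}a_C\,u_C(S)^{\gamma_C}.\tag{2}$$

The two formulations of [4] correspond to the following choices.

| Formulation | $a_C$ | $\gamma_C$ |
|---|---|---|
| Linear aggregation | $\alpha_C\lvert C\rvert$ | $1$ |
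| Welfare-based | $\lvert C\rvert$ | $\alpha_C$ |

Our proof uses only $a_C>0$ and $0<\gamma_C\le1$, and it allows communities to overlap. Put $\gamma=\min_C\gamma_C$, and define

$$M_q=\max_{|S|\le k}\sigma_q(S),\qquad \rho(S)=\min_{q\in[l]}\frac{\sigma_q(S)}{M_q},\qquad OPT=\max_{|S|\le k}\rho(S).$$

Here $M_q>0$ and $0\le OPT\le1$. Let $S^\circ$ be a set of at most $k$ nodes attaining $OPT$.

Finally, let $\kappa\ge1$ be a known number with $\sigma_q(V)\le\kappa M_q$ for all $q$. The choice $\kappa=\lceil n/k\rceil$ always works. Indeed, $V$ is a union of that many sets of size at most $k$, and $\sigma_q$ is subadditive because $u_C$ and $x\mapsto x^{\gamma_C}$ are monotone and subadditive.

## 4 Method

We state the algorithm and its guarantee first, and then analyze its two components. The guarantee is trivial if $\varepsilon\ge1$ or $\delta\ge1$, so we assume $\varepsilon,\delta\in(0,1)$.

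### 4.1 The Main Algorithm

Set

$$K=\left\lceil k\ln\frac{6l}{\varepsilon}\right\rceil,\qquad \eta=\frac{\varepsilon}{10},\qquad \tau=\left(\frac{\eta}{\kappa}\right)^{1/\gamma},\qquad \theta=\left\lceil\frac{3}{\eta\tau}\ln\frac{2J(n+1)^K}{\delta}\right\rceil.\tag{3}$$

Note that $K\ge k$. Given $\theta$ RR sets for each community $C$, let $\hat u_C(S)$ be the fraction of them that meet $S$, and put

$$\hat\sigma_q(S)=\sum_{C\in P_q}a_C\,\hat u_C(S)^{\gamma_C}.\tag{4}$$

The subroutine LevelGreedy is defined in Section 4.2.1. Its last argument is the number of rounds.

> **Algorithm 1**
>
> 1. Draw $\theta$ independent RR sets for each community.
> 2. For each $q$, let $A_q\leftarrow\mathrm{LevelGreedy}(\hat\sigma_q;\,k)$ and $N_q\leftarrow\hat\sigma_q(A_q)$.
> 3. Let $A\leftarrow\mathrm{LevelGreedy}(\hat\sigma_1/N_1,\dots,\hat\sigma_l/N_l;\,K)$.
> 4. Return any $S^*\supseteq A$ of size $\min\{K,n\}$.

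**Theorem 4.1.** *For every RFIM instance as in Section 3 and all $\varepsilon,\delta\in(0,1)$, Algorithm 1 returns a set $S^*$ of $\min\{\lceil k\ln(6l/\varepsilon)\rceil,n\}$ seeds such that, with probability at least $1-\delta$,*

$$\rho(S^*)\ge(1-1/e)\,\rho(S^\circ)-\varepsilon.$$

### 4.2 The Subroutine and Its Analysis

#### 4.2.1 The Procedure of LevelGreedy

Let $h_1,\dots,h_r$ be nonnegative set functions on $V$. Write $Z_i(S)$ for the sum of the $i$ smallest values among $h_1(S),\dots,h_r(S)$, with $Z_0(S)=0$. For an allowance $w\in[0,r)$, define the *level* of $S$ by

$$L_w(S)=\min_{i\in[r],\ i>w}\ \frac{Z_i(S)}{i-w}.\tag{5}$$

> **Algorithm 2** $\mathrm{LevelGreedy}(h_1,\dots,h_r;\,T)$
>
> 1. Set $S_0\leftarrow\emptyset$ and $w_0\leftarrow r$.
> 2. For $t=1,\dots,T$: set $w_t\leftarrow(1-1/k)w_{t-1}$, choose $v\in V$ maximizing $L_{w_t}(S_{t-1}\cup\{v\})$, and set $S_t\leftarrow S_{t-1}\cup\{v\}$.
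> 3. Return $S_T$.

For $r=1$ this is the ordinary greedy algorithm. In Example 1.1, the first round gives score $1$ to $x$ and $y$, and the second gives $4/3$ to whichever remains. The small nodes score $2\xi$ in both rounds, so the rule finds $\{x,y\}$.

**Lemma 4.2.** *Let $h_1,\dots,h_r$ be nonnegative, monotone and submodular, and let $c=\max_{|O|\le k}\min_q h_q(O)$. Then $|S_T|\le T$, and $h_q(S_T)\ge(1-re^{-T/k})\,c$ for every $q$.*

*Proof.* Define the shortfall of a set by

$$D(S)=\sum_{q=1}^r\bigl(c-h_q(S)\bigr)_+=\max_{0\le i\le r}\bigl(ic-Z_i(S)\bigr).$$

The inequality $ic-Z_i(S)\le wc$ is automatic for $i\le w$. For $i>w$ it says that $Z_i(S)/(i-w)\ge c$. Hence

$$D(S)\le wc\iff L_w(S)\ge c.\tag{6}$$

We show by induction that $D(S_t)\le w_tc$. This proves the lemma, since $c-h_q(S_T)\le D(S_T)$ and $w_T\le re^{-T/k}$. The case $t=0$ follows from nonnegativity.

For the inductive step, let $S=S_{t-1}$. By monotonicity, some set $O$ of exactly $k$ nodes attains $c$. Put $d_q=(c-h_q(S))_+$ and $g_q(v)=h_q(S\cup\{v\})-h_q(S)\ge0$. Submodularity and monotonicity give

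$$\sum_{v\in O}g_q(v)\ge h_q(S\cup O)-h_q(S)\ge d_q.$$

Adding $v$ to $S$ lowers the $q$-th term of $D$ by $\min\{d_q,g_q(v)\}$. These decreases sum over $v\in O$ to at least $d_q$, because either one of them equals $d_q$ or each equals $g_q(v)$. Summing over $q$ and averaging over $O$, we find a node $v$ with

$$D(S\cup\{v\})\le(1-1/k)D(S)\le w_tc.$$

By (6), this node has score at least $c$. The chosen node scores at least as much, so (6) gives $D(S_t)\le w_tc$. ∎

#### 4.2.2 Bounding the Sampling Error

**Lemma 4.3.** *Every $\hat\sigma_q$ is nonnegative, monotone and submodular. With probability at least $1-\delta$, for all $q$ and all $S$ with $|S|\le K$,*

$$|\hat\sigma_q(S)-\sigma_q(S)|\le\eta\bigl(\sigma_q(S)+M_q\bigr).\tag{7}$$

*Proof.* Adding $v$ to $S$ raises $\hat u_C$ by the fraction of its RR sets that contain $v$ and miss $S$. As $S$ grows, this increment can only fall and the starting value $\hat u_C(S)$ can only rise. Since $x^{\gamma_C}$ is increasing and concave, the gain in $\hat u_C^{\gamma_C}$ is nonnegative and can only fall. Summing over $C$ proves the first claim.

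For the second claim, fix $C$ and $S$, and write $u=u_C(S)$ and $\hat u=\hat u_C(S)$. Apply (1) with $s=\eta u+\tau$. Since $2u+s\le3s/\eta$ and $s\ge\tau$,

$$\Pr[\,|\hat u-u|\ge\eta u+\tau\,]\le2e^{-\theta\eta\tau/3}\le\frac{\delta}{J(n+1)^K}.$$

There are at most $J(n+1)^K$ pairs $(C,S)$ with $|S|\le K$. So with probability at least $1-\delta$, all of them satisfy

$$\hat u\le(1+\eta)u+\tau\qquad\text{and}\qquad(1-\eta)u\le\hat u+\tau.$$

Raise both inequalities to the power $b=\gamma_C\in[\gamma,1]$. We have $(x+y)^b\le x^b+y^b$ for $x,y\ge0$, as well as $(1+\eta)^b\le1+\eta$, $(1-\eta)^b\ge1-\eta$ and $\tau^b\le\tau^\gamma=\eta/\kappa$. Therefore

$$|\hat u^b-u^b|\le\eta u^b+\eta/\kappa.$$

Multiply by $a_C$ and sum over $C\in P_q$. Since $\sum_{C\in P_q}a_C=\sigma_q(V)\le\kappa M_q$, this gives (7). ∎

#### 4.2.3 Proof of Theorem 4.1

Lemma 4.2 with $r=1$ and $T=k$ gives $N_q\ge(1-1/e)\max_{|S|\le k}\hat\sigma_q(S)$. This is positive because RR sets are nonempty, so step 3 of Algorithm 1 is well defined.

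Assume the event of Lemma 4.3. Then

$$|\hat\sigma_q(S)-\sigma_q(S)|\le2\eta M_q\qquad\text{whenever }|S|\le K\text{ and }\sigma_q(S)\le M_q.\tag{8}$$

In particular, (8) holds for every set of at most $k$ nodes. It follows that

$$(1-1/e)(1-2\eta)\le\frac{N_q}{M_q}\le1+2\eta\qquad\text{and}\qquad\frac{\hat\sigma_q(S^\circ)}{N_q}\ge\frac{OPT-2\eta}{1+2\eta}.$$

Now apply Lemma 4.2 to step 3. Its optimum satisfies $c\ge(OPT-2\eta)/(1+2\eta)$, and $le^{-K/k}\le\varepsilon/6$. Thus, for every $q$,

$$\frac{\hat\sigma_q(A)}{M_q}\ge\frac{N_q}{M_q}\Bigl(1-\frac\varepsilon6\Bigr)c\ge\lambda\,(OPT-2\eta),\qquad\text{where }\lambda=\Bigl(1-\frac1e\Bigr)\Bigl(1-\frac\varepsilon6\Bigr)\frac{1-2\eta}{1+2\eta}.$$

Note that $1-1/e-\varepsilon/6-4\eta\le\lambda\le1$.

If $\sigma_q(A)>M_q$, the ratio for partition $q$ already exceeds $OPT$. Otherwise (8) applies to $A$, and $0\le OPT\le1$ gives

$$\frac{\sigma_q(A)}{M_q}\ge\lambda\,OPT-4\eta\ge(1-1/e)\,OPT-\frac\varepsilon6-8\eta\ge(1-1/e)\,OPT-\varepsilon.$$

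Finally, $\rho(S^*)\ge\rho(A)$ by monotonicity. ∎

*Remark 2 (Given denominators).* In [4], upper estimates $N_q\ge M_q$ are treated as inputs and used as the denominators of $\rho$. Under that convention, step 2 is skipped. The same proof, with $N_q$ in place of $M_q$ and $\lambda=1-\varepsilon/6$, gives $\rho(S^*)\ge OPT-\varepsilon$. As in [7], the factor $1-1/e$ comes only from computing the denominators.

### 4.3 Complexity

We count arithmetic operations, powers and random draws at unit cost. Sampling takes $O(J\theta(n+m))$ time.

During selection, keep for each node $v$ and community $C$ the number of uncovered RR sets for $C$ that contain $v$. An RR set becomes covered at most once in step 2 and once in step 3, so all updates cost $O(J\theta n)$. Scoring a node takes $O(|P_q|)$ time in the $q$-th run of step 2, and $O(J+l\log l)$ time in step 3. Since $\theta\ge K$, the total time is

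$$O\bigl(J\theta(n+m)+Knl\log l\bigr),\qquad\text{with}\quad\theta=O\left(\frac{\kappa^{1/\gamma}\bigl(K\log(n+1)+\log(J/\delta)\bigr)}{\varepsilon^{1+1/\gamma}}\right)$$

for fixed $\gamma$. This is polynomial for linear fairness, where $\gamma=1$, and for welfare exponents bounded below by a positive constant. Theorem 4.1 itself holds for all exponents. Appendix A shows that any method seeing the edges only through RR sets needs $n^{\Omega(1/\gamma)}$ samples as $\gamma\to0$.

To compare with [4], consider linear fairness with $l$, $J$ and $\delta$ constant, $m\ge n\ge2$, $\varepsilon\le1/2$, and the $M_q$ given. We may then take $\kappa=n/\min_qM_q$, and the time is

$$O\left(\frac{\log(1/\varepsilon)\,mnk\log n}{\varepsilon^2\min_qM_q}\right).$$

The simplified bound in [4, Section 4.3] has $\log^4(1/\varepsilon)$, $\varepsilon^6$ and $\max_qM_q$ in the corresponding places.

## 5 Conclusion and Future Work

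The bicriteria guarantee for RFIM follows from one sample and one greedy rule. Equivalence (6) lets the analysis work at the optimal threshold although the algorithm never learns it. This removes the threshold search and the confidence bounds that support it.

Our sample size is a worst-case choice, and we have run no experiments. It remains to be seen how the level rule compares with S-HIST on real networks, and whether early stopping can be added with an equally short analysis.

## A Dependence on the Welfare Exponent

This appendix is not used in the proof of Theorem 4.1.

**Proposition A.1.** *Let $n\ge900$ and $\gamma\in(0,1)$. Suppose an algorithm learns about the edges only from $\theta$ RR sets per community. If it meets the guarantee of Theorem 4.1 with $\varepsilon=\delta=1/2$ on all $n$-node welfare-based instances with common exponent $\gamma$, then $\theta\ge n^{1/(2\gamma)-1}/3$.*

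*Proof.* Take $k=l=1$, so that $K=3$ and $OPT=1$, and let every node be its own community. Choose a hub uniformly at random. Give it an edge of probability $p=n^{-1/(2\gamma)}$ to every other node, and include no other edges.

The hub has fair influence $1+(n-1)/\sqrt n\ge\sqrt n$. Three seeds that omit it have fair influence $3$, and hence $\rho\le3/\sqrt n<1-1/e-1/2$. A successful output must therefore contain the hub.

Except with probability at most $\theta np$, every sampled RR set consists of its root alone. The output on that fixed sample is independent of the hub and contains it with probability at most $3/n$. Thus $1/2\le\theta np+3/n$, which gives $\theta np\ge1/3$. ∎
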